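# Data-driven Model Predictive Control of Locally Coupled Infinite-dimensional Systems: Exponential Stability from Data Sets that Do Not Grow with the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) of unknown nonlinear plants made of identical cells, each with finitely many sensors and actuators and a state of possibly infinite dimension. We assume a bounded invariant set and cost controllability. We also assume Lipschitz continuity, regularity along rays and incremental detectability, all in exponentially localized norms. First, we show that a kernel predictor built from finitely many local sensor records makes MPC without terminal conditions exponentially stabilizing. The number of records, the horizon and the decay rate depend neither on the state dimension nor on the size of the domain, which may be infinite. Second, on periodic domains, exponential convergence is achieved from an empty data set with a size-independent number of closed-loop experiments. Without locality, every deterministic method needs exponentially many samples or time steps in the worst case. Finally, we verify the assumptions for dissipative reaction–diffusion equations on $\mathbb R^d$ and for the two-dimensional Navier–Stokes equations on the torus, given sufficiently rich sensing and actuation and fast sampling.

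## 1. Introduction

Model predictive control (MPC) selects each input by minimizing a cost along predicted trajectories. If the dynamics are unknown, the predictions come from a surrogate fitted to data. Flows and other partial differential equations (PDEs) are a main target of this approach. Koopman-based predictors control such systems well in simulations [2, 3]. On large domains, it is effective to learn one local predictor and to reuse it at every position [4, 5].

Approximation errors usually leave only practical stability [6]. Schimperna, Worthmann, Schaller, Bold and Magni [1] proved that asymptotic stability is retained under cost controllability if the error is *proportional* to the state and the input. They obtained such bounds from data on a fine grid in the state space, and they named PDEs as a direction for future work. Their analysis has since been made uniform in the horizon [7], see also [8], and extended to finite-order input/output models [9]. Related results cover Koopman-based output feedback [10] and practical stability with kernel predictors [11]. These works concern finite-dimensional plants. In infinite dimensions, there are stability results for MPC with an exact model [12] and data-driven methods for linear systems [13].

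For an unknown nonlinear PDE, three obstacles arise.

- Finitely many past readings do not determine the next one. In general, the error of a predictor is therefore not proportional to its arguments.
- The state cannot be placed on a grid.
- The number of unstable modes grows with the volume of the domain, and the size of a grid is exponential in that number.

The first contribution of this paper is to show that finitely many data nevertheless suffice. We replace the proportional bound by a bound with memory (Theorem 1) and obtain it from local records. Under Assumptions 1 and 2 below, one finite data set yields exponential stability on all periodic domains and, for square-summable states, on the infinite domain (Theorem 2). The key step is to normalize each record by a measurable local amplitude. This makes the prediction problem compact uniformly in the position and in the distance to the equilibrium.

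The second contribution concerns the acquisition of data. On periodic domains, the controller can collect the records it needs in closed loop, with a number of experiments independent of the domain size (Theorem 3). If the assumptions hold only in global norms, the effort of any deterministic method is exponential in the number of cells, even under translation symmetry (Theorem 4).

The third contribution is a verification of all assumptions for two classes of PDEs (Propositions 3 and 4). To our knowledge, these are the first guarantees of exact exponential stabilization for MPC learned from finitely many sensor data of a nonlinear PDE.

Several ingredients are borrowed. The Lyapunov argument follows Grimm et al. [14], our amplitude filter is a localized norm estimator [15], and the truncation of the past rests on fading memory [16]. Theorem 3 uses the optimism principle of R-max [17], and Theorem 4 uses an adversary in the spirit of Xie and Guo [18]. The PDE estimates build on determining modes and nodes [19, 20] and on feedback through finitely many parameters [21, 22].

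Section 2 formulates the problem, and Section 3 proves stability. Section 4 constructs the surrogate and analyzes the data requirements. Section 5 treats PDEs, and Section 6 concludes.

**Notation.** We write $[a:b]=\mathbb Z\cap[a,b]$. For $j\in\mathbb Z^d$, $|j|$ is the maximum norm, and $\mathbb Z^0=\{0\}$. A *field* is a family $v=(v_j)_{j\in\mathbb Z^d}$ in a normed space. Its shifts are $(\tau_iv)_j=v_{i+j}$. For $\alpha\in(0,1)$, we use the localized norm
$$|v|_\alpha=\sup_j\alpha^{|j|}\|v_j\|.$$
The squared norm of a pair or a finite sequence is the sum of the squared norms of its entries.

## 2. Data-driven MPC formulation

Let $d\ge0$. Cell $j\in\mathbb Z^d$ has a state $x_j$ in a normed space $H$, an input $u_j\in\mathbb U\subset\mathbb R^m$ and an output $y_j\in\mathbb R^p$. The plant is
$$x(t+1)=f(x(t),u(t)),\qquad y_j(t)=\Pi x_j(t),\tag{1}$$
where $\Pi$ is linear. Only $z=(y,u)$ is available to the controller.

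The following are standing assumptions. The state lies in a shift-invariant set $X$ of fields. The map $f:X\times\mathbb U^{\mathbb Z^d}\to X$ commutes with shifts, and $f(0,0)=0$. The sets $X$ and $\mathbb U$ are star-shaped about the origin and bounded per cell. We choose units such that $\|(x_j,u_j)\|\le1$ and $\|\Pi\|\le1$. The case $d=0$ describes a single plant on a bounded invariant subset of a normed space, without any symmetry.

The domain size is $\Lambda\in\mathbb N\cup\{\infty\}$. For finite $\Lambda$, we consider $\Lambda$-periodic fields and put $I=[0:\Lambda-1]^d$. For $\Lambda=\infty$, we consider square-summable fields and put $I=\mathbb Z^d$. The corresponding sets of states and inputs are $X_\Lambda$ and $\mathcal U_\Lambda$, and $\|v\|^2=\sum_{i\in I}\|v_i\|^2$. For $\sigma\in(0,1)$ and $c_\sigma=\sum_{j\in\mathbb Z^d}\sigma^{2|j|}$, we have
$$|\tau_jv|_\sigma\le\sigma^{-|j|}|v|_\sigma,\qquad\sum_{i\in I}|\tau_iv|_\sigma^2\le c_\sigma\|v\|^2.\tag{2}$$

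**Assumption 1** (Locality). There are $L\ge1$ and $\sigma\in(0,1)$ such that, with $\theta=\sigma^2$, all states and inputs and all $\lambda\in[0,1]$ satisfy
$$|f(x,u)-f(x',u')|_\theta\le L\,|(x-x',u-u')|_\theta,\tag{L}$$
$$|f(\lambda x,\lambda u)-\lambda f(x,u)|_\theta\le L\lambda(1-\lambda)\,|(x,u)|_\sigma^2.\tag{R}$$
Moreover, any two trajectories of (1) satisfy, for $t\ge1$,
$$|x(t)-x'(t)|_\theta\le L\max\Big\{\theta^t|x(0)-x'(0)|_\theta,\ \max_{0\le k<t}\theta^{t-k}|z(k)-z'(k)|_\theta\Big\}.\tag{D}$$

For $d=0$, (L) is Lipschitz continuity, (R) holds if $f$ has a Lipschitz derivative, and (D) is exponential incremental detectability [15]. For $d\ge1$, the weights additionally say that distant cells have little influence. No compactness is assumed.

For a plan $\mathbf u\in\mathcal U_\Lambda^N$, let $\mathbf y(\mathbf u)$ be the $N$ outputs that the plant produces from the current state $x$, starting with the current output. Define
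$$J_N(x,\mathbf u)=\|\mathbf y(\mathbf u)\|^2+\|\mathbf u\|^2,\qquad V_N(x)=\inf_{\mathbf u}J_N(x,\mathbf u).$$

**Assumption 2** (Cost controllability). There is $B\ge1$ such that
$$V_N(x)\le B\|x\|^2\qquad\text{for all }x\in X_\Lambda,\ N\in\mathbb N.\tag{3}$$

This assumption is necessary for our goal. If some choice of inputs achieves $\|x(t)\|+\|u(t)\|\le K\rho^t\|x(0)\|$ with $\rho<1$, even using the model and the full state, then (3) holds with $B=K^2/(1-\rho^2)$.

The controller keeps one amplitude per cell, updated by
$$s_i(t+1)=\sigma\max\{s_i(t),\,|\tau_iz(t)|_\sigma\}.\tag{4}$$
In the analysis, we also use the unmeasured quantity $r_i(t)=\sigma^t|\tau_ix(0)|_\sigma$.

A *surrogate* with memory $\nu\ge1$ maps $s(t)$, the readings $z(t-\nu),\dots,z(t-1)$ and a plan $\mathbf u$ to a prediction $\hat{\mathbf y}(\mathbf u)$. We require $\hat{\mathbf y}(0)=0$ if $s(t)=0$. The predicted cost is $\hat J(\mathbf u)=\|\hat{\mathbf y}(\mathbf u)\|^2+\|\mathbf u\|^2$.

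**Assumption 3** (Proportional error bound with memory). There are $\varepsilon>0$ and $M\ge0$ such that, along every trajectory in $X_\Lambda$ with $s(0)=0$, for all $t\ge\nu$ and all plans,
$$\|\hat{\mathbf y}(\mathbf u)-\mathbf y(\mathbf u)\|\le\varepsilon\big(\|s(t)\|+\|\mathbf u\|\big)+M\|r(t)\|.\tag{5}$$

Only $\varepsilon$ has to be small. The last term accounts for the part of the initial state that the sensors have not yet revealed.

> **Algorithm 1** (Data-driven MPC).
>
> *Input:* horizon $N$, memory $\nu$, surrogate, parameters $\sigma$ and $\varepsilon$.
>
> *Initialization:* Set $s(0)=0$. For $t\in[0:\nu-1]$, apply $u(t)=0$ and update (4). Set $t=\nu$.
>
> (1) Find $\mathbf u^\star\in\mathcal U_\Lambda^N$ with $\hat J(\mathbf u^\star)^{1/2}\le\inf_{\mathbf u}\hat J(\mathbf u)^{1/2}+\varepsilon\|s(t)\|$.
>
> (2) Apply $u(t)=u^\star(0)$, measure $y(t)$ and update (4).
>
> (3) Increase $t$ by one and go to Step (1).

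The tolerance makes Step (1) solvable if $s(t)\neq0$. Otherwise, $\mathbf u^\star=0$ is optimal.

## 3. Exponential stability of MPC

We first show that the amplitudes control the hidden state.

**Lemma 1.** *Let Assumption 1 hold. Then $|f(x,u)|_\sigma\le L|(x,u)|_\sigma$. Along every trajectory, and for any nonnegative $s(0)$,*
$$|\tau_ix(t)|_\sigma\le L\max\{s_i(t),r_i(t)\},\qquad\|s(t+1)\|^2\le\theta\|s(t)\|^2+c_\sigma\|z(t)\|^2.\tag{6}$$
*In particular, $\|x(t)\|\le L(\|s(t)\|+\|r(t)\|)$.*

**Proof.** Note that $|v|_\theta\le|v|_\sigma$. By shift invariance, (L) and (2),
$$\|f(x,u)_j\|\le L|\tau_j(x,u)|_\theta\le L\sigma^{-|j|}|(x,u)|_\sigma,$$
which is the first claim.

By (4), $s_i(t)\ge\sigma^{t-k}|\tau_iz(k)|_\sigma$ for $k<t$. Apply (D) to the trajectory shifted by $i+j$ and the zero trajectory. Together with (2), this gives
$$\|x_{i+j}(t)\|\le L\sigma^{-|j|}\max\{s_i(t),r_i(t)\}$$
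for $t\ge1$. The case $t=0$ is trivial. The second inequality in (6) follows by squaring (4) and summing with (2). $\square$

Our Lyapunov function is
$$W(t)=V_N(x(t))+c_\sigma^{-1}\|s(t)\|^2+\kappa\|r(t)\|^2$$
with some $\kappa\ge1$. Assumption 3 implies the following two inequalities at each time $t\ge\nu$:
$$\hat J(\mathbf u)^{1/2}\le J_N(x,\mathbf u)^{1/2}+\varepsilon(\|s\|+\|\mathbf u\|)+M\|r\|\quad\text{for all plans }\mathbf u,\tag{7}$$
$$J_N(x,\mathbf u^\star)^{1/2}\le\hat J(\mathbf u^\star)^{1/2}+\varepsilon(\|s\|+\|\mathbf u^\star\|)+M\|r\|.\tag{8}$$
We state them separately because (8) is needed only for the selected plan. This will be important in Theorem 3.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There are $N_0$ and $\varepsilon_0\in(0,1/2]$, depending only on $L,\sigma,B,d$, with the following property. For $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$ and $M\ge0$, there are $\kappa$, $C$ and $\rho\in(0,1)$, depending only on these seven parameters, such that:*

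1. *$c_\sigma^{-1}(\|s\|^2+\|r\|^2)\le W\le C(\|s\|^2+\|r\|^2)$.*
2. *If (7) holds at time $t$, then $\|\mathbf u^\star\|^2\le CW(t)$.*
3. *If (8) holds as well and $u^\star(0)$ is applied, then $W(t+1)\le\rho^2W(t)$.*

**Proof.** Constants $c$ depend only on $L,\sigma,B,d$. Constants $C$ may also depend on $N,\varepsilon,M$. We omit the argument $t$ and write $V=V_N(x)$ and $J=J_N(x,\mathbf u^\star)$.

By (3) and Lemma 1, $\sqrt V\le c(\|s\|+\|r\|)$. This proves item 1 once $\kappa$ is fixed. Since $\|\mathbf u\|^2\le J_N(x,\mathbf u)$, Step (1) and (7) give
$$\|\mathbf u^\star\|\le\hat J(\mathbf u^\star)^{1/2}\le(1+\varepsilon)\sqrt V+2\varepsilon\|s\|+M\|r\|,$$
which proves item 2.

Now assume (8). Then
$$(1-\varepsilon)\sqrt J\le(1+\varepsilon)\sqrt V+3\varepsilon\|s\|+2M\|r\|,$$
and hence $\sqrt J\le\sqrt V+c\varepsilon\|s\|+C\|r\|$. Squaring and using $C\|s\|\|r\|\le\varepsilon\|s\|^2+C^2\|r\|^2/\varepsilon$ yields
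$$J\le V+c\varepsilon\|s\|^2+C\|r\|^2\le c\|s\|^2+C\|r\|^2.$$

Continue the true trajectory and the filter (4) with the whole plan $\mathbf u^\star$. By (6),
$$\sum_{k=1}^N\|s(t+k)\|^2\le\frac{\|s\|^2+c_\sigma J}{1-\theta}.$$
Thus, by Lemma 1, some $k\in[1:N]$ satisfies $\|x(t+k)\|^2\le cN^{-1}\|s\|^2+C\|r\|^2$. Starting from $x(t+1)$, follow the plan until time $t+k$ and then use (3). This gives
$$V_N(x(t+1))\le J-\|z(t)\|^2+B\|x(t+k)\|^2\le V-\|z(t)\|^2+c\big(\varepsilon+N^{-1}\big)\|s\|^2+C\|r\|^2.$$
Add the second inequality in (6), divided by $c_\sigma$, and use $\|r(t+1)\|^2=\theta\|r\|^2$. The terms $\|z(t)\|^2$ cancel, and we obtain
$$W(t+1)-W(t)\le-\Big(\frac{1-\theta}{c_\sigma}-c\big(\varepsilon+N^{-1}\big)\Big)\|s\|^2-\big(\kappa(1-\theta)-C\big)\|r\|^2.$$
Choose $N_0$ and $\varepsilon_0$ such that the first bracket is at least $(1-\theta)/(2c_\sigma)$. Then choose $\kappa$ such that the second bracket is at least one. Item 3 now follows from item 1. $\square$

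**Theorem 1.** *Let Assumptions 1–3 hold with $N\ge N_0$ and $\varepsilon\le\varepsilon_0$. Then every closed-loop trajectory of Algorithm 1 with $x(0)\in X_\Lambda$ satisfies*
$$\|x(t)\|+\|u(t)\|\le K\rho^t\|x(0)\|\qquad\text{for all }t\ge0.\tag{9}$$
*The constants $K$ and $\rho<1$ depend only on $L,\sigma,B,d,N,\nu,\varepsilon,M$.*

**Proof.** For $t\le\nu$, Lemma 1 gives $|\tau_ix(t)|_\sigma\le L^t|\tau_ix(0)|_\sigma$. By (2), the norms of $x(t)$, $s(t)$ and $r(t)$ are then at most $C\|x(0)\|$. Hence $W(\nu)\le C\|x(0)\|^2$. Proposition 1 applies at all times $t\ge\nu$, and $\|x\|^2+\|u\|^2\le CW$ by Lemma 1 and items 1 and 2. $\square$

## 4. Data-driven models via local kernel regression

We now construct a surrogate that satisfies Assumption 3 from finitely many records. Throughout this section, Assumption 1 holds.

### Normalized records

A *segment* is a trajectory of (1) in $X$ on the times $k\in[-\nu:N-1]$, together with a number $S\in(0,1]$. It is *calibrated* if
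$$|x(-\nu)|_\sigma\le L\sigma^{-\nu}S,\qquad|z(k)|_\sigma\le\sigma^{-|k|}S\ \ (k<0),\qquad|u(k)|_\sigma\le S\ \ (k\ge0).\tag{10}$$
Its *feature* and its *label* are
$$\xi=\Big(S,\ \Big(\frac{\sigma^{|j|+|k|}z_j(k)}{S}\Big)_{|j|\le\nu,\,k<0},\ \Big(\frac{\sigma^{|j|}u_j(k)}{S}\Big)_{|j|\le\nu,\,k\ge0}\Big),\qquad Y=\Big(\frac{y_0(k)}{S}\Big)_{k\ge0}.$$
Both are formed from $S$ and measured signals near cell $0$. The feature of a calibrated segment lies in $[-1,1]^n$, where
$$n=1+(2\nu+1)^d\big((p+m)\nu+mN\big).$$

The label is not a function of the feature. The next lemma shows that it is almost a Lipschitz function of the feature, uniformly as $S\to0$.

**Lemma 2.** *There are constants $C_1=C_1(L,N)$ and $C_2=C_2(L,\sigma,N,\nu)$ such that any two calibrated segments satisfy $\|Y\|\le C_1$ and*
$$\|Y-Y'\|\le C_1\sigma^\nu+C_2\|\xi-\xi'\|.\tag{11}$$

**Proof.** The constants may increase from line to line. Comparing with the zero trajectory in (D) gives $|x(0)|_\theta\le L^2S$. Then (L) gives $\|Y\|\le C_1$. By (10) and Lemma 1, we also have $|(x(k),u(k))|_\sigma\le C_2S$ on the whole segment.

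Assume $S'\le S$, and put $\lambda=S'/S$ and $\Delta=\|\xi-\xi'\|$. Let $x^\lambda$ be the trajectory that starts at $\lambda x(-\nu)$ and has the inputs $\lambda u(k)$. It is admissible because $X$ and $\mathbb U$ are star-shaped. By (L) and (R), the difference $e=x^\lambda-\lambda x$ satisfies $e(-\nu)=0$ and
$$|e(k+1)|_\theta\le L|e(k)|_\theta+C_2\lambda(1-\lambda)S^2.$$
Since $\lambda(1-\lambda)S^2=S'(S-S')\le S'\Delta$, we obtain $|e(k)|_\theta\le C_2S'\Delta$ on the whole segment.

Next, we compare $x^\lambda$ with $x'$. Let $k<0$. For $|j|\le\nu$, the definition of the features gives
$$\theta^{|j|}\|\lambda z_j(k)-z'_j(k)\|\le S'\sigma^{-|k|}\Delta.$$
For $|j|>\nu$, (10) and $\theta=\sigma^2$ bound the same expression by $2S'\sigma^{\nu-|k|}$. Including the error $e$, we get
$$|z^\lambda(k)-z'(k)|_\theta\le S'\sigma^{-|k|}(2\sigma^\nu+C_2\Delta).$$
In the same way, $|\lambda u(k)-u'(k)|_\theta\le S'(2\sigma^\nu+\Delta)$ for $k\ge0$. Finally, (10) gives
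$$\theta^\nu|x^\lambda(-\nu)-x'(-\nu)|_\theta\le2L\sigma^\nu S'.$$
Applying (D) on $[-\nu:0]$ yields
$$|x^\lambda(0)-x'(0)|_\theta\le S'(2L^2\sigma^\nu+C_2\Delta).$$
By (L), it follows that $|x^\lambda(k)-x'(k)|_\theta\le S'(C_1\sigma^\nu+C_2\Delta)$ for $k\in[0:N-1]$. Up to a change of $C_2$, the same bound holds with $\lambda x(k)$ in place of $x^\lambda(k)$. Dividing by $S'$ proves (11), because $\lambda/S'=1/S$. $\square$

### The kernel surrogate

A data set is a finite list of records $(\xi_l,Y_l)$. Let $h\in(0,1]$ be a bandwidth, and let $\phi(\eta)=\max\{1-\eta,0\}^4(4\eta+1)$ be a Wendland function [23]. We use the Nadaraya–Watson estimator
$$\hat Y(\xi)=\frac{\sum_l\phi(\|\xi-\xi_l\|/h)\,Y_l}{\sum_l\phi(\|\xi-\xi_l\|/h)}.\tag{12}$$
A feature is *covered* if the denominator is positive. Otherwise, we set $\hat Y(\xi)=0$.

At time $t\ge\nu$, and for a given plan $\mathbf u$, put
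$$S_i=\max\Big\{s_i(t),\ \max_k|\tau_i\mathbf u(k)|_\sigma\Big\}\le1.$$
If $S_i>0$, the last $\nu$ steps, continued by the plan and shifted by $i$, form a segment with the number $S_i$. Its feature $\xi^{(i)}$ is known to the controller. We predict
$$\hat{\mathbf y}_i(\mathbf u)=S_i\,\hat Y(\xi^{(i)}),$$
and we set $\hat{\mathbf y}_i(\mathbf u)=0$ if $S_i=0$. All cells use the same data set.

**Assumption 4** (Data requirements).

- (a) For each record, some calibrated segment satisfies $\|\xi_l-\xi\|\le h$ and $\|Y_l-Y\|\le h$.
- (b) The feature of every calibrated segment is covered.

Part (a) permits small errors in the normalized records. Given $N$ and $\varepsilon$, we choose first $\nu$ and then $h$ such that
$$C_1\sigma^\nu+(2C_2+1)h\le\varepsilon/\sqrt{c_\sigma}.\tag{13}$$
This is possible because $C_1$ does not depend on $\nu$.

**Proposition 2.** *Let (13) and Assumption 4 hold. Then Assumption 3 holds for every $\Lambda$, with $M=M(L,N)$.*

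**Proof.** First, consider a cell with $S_i>0$ and $S_i\ge r_i(t)$. Its segment is calibrated. Indeed, the last two conditions in (10) follow from the definition of $S_i$. The first follows from Lemma 1, since
$$|\tau_ix(t-\nu)|_\sigma\le L\max\{s_i(t-\nu),r_i(t-\nu)\}\le L\sigma^{-\nu}S_i.$$
Hence $\xi^{(i)}$ is covered. Every record with positive weight in (12) is $h$-close to a calibrated segment whose feature is within $2h$ of $\xi^{(i)}$. Since (12) is a convex combination, (11) and (13) give
$$\|\hat{\mathbf y}_i(\mathbf u)-\mathbf y_i(\mathbf u)\|\le\varepsilon S_i/\sqrt{c_\sigma}.\tag{14}$$

At all other cells, $S_i\le r_i(t)$. The prediction then has norm at most $(C_1+1)r_i(t)$. By Lemma 1, $|\tau_ix(t)|_\sigma\le Lr_i(t)$, so the true outputs are also bounded by a multiple of $r_i(t)$ that depends only on $L$ and $N$.

Finally, (2) gives $\sum_{i\in I}S_i^2\le\|s(t)\|^2+c_\sigma\|\mathbf u\|^2$. Summing the squared errors over $I$ proves (5). $\square$

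We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and let $B\ge1$ be given. There are $N,\nu,h,\varepsilon,K$ and $\rho<1$, depending only on $L,\sigma,B,d$, such that the following holds.*

1. *For every data set satisfying Assumption 4, Algorithm 1 with the surrogate (12) achieves (9) on $X_\Lambda$, for every $\Lambda\in\mathbb N\cup\{\infty\}$ for which (3) holds.*
2. *There is such a data set with at most $D=(5\sqrt n/h)^n$ records. This number depends neither on $\Lambda$ nor on the dimension of $H$.*
3. *If $X=X_0^{\mathbb Z^d}$ for some $X_0\subset H$, all these records can be taken from trajectories with one fixed period $\Lambda_0$, which depends only on $L,\sigma,B,d$.*

**Proof.** Take $N=N_0$, $\varepsilon=\varepsilon_0$, and $\nu,h$ as in (13). Item 1 follows from Proposition 2 and Theorem 1.

The cube $[-1,1]^n$ can be partitioned into at most $D$ sets of diameter less than $h/2$. Hence an $h/2$-separated subset has at most $D$ points. Choose a maximal $h/2$-separated set of features of calibrated segments, and attach the corresponding labels. These records satisfy Assumption 4, with every calibrated feature at distance less than $h/2$ from a record. This proves item 2.

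For item 3, let $\Lambda_0=2R+1$. For a field $v$, let $v^{\rm per}$ be the $\Lambda_0$-periodic field that agrees with $v$ for $|j|\le R$. Each cell is copied from a cell that is at least as close to the origin. Therefore,
$$|v^{\rm per}|_\sigma\le|v|_\sigma,\qquad|v-v^{\rm per}|_\theta\le2\sigma^R|v|_\sigma.$$
In each segment chosen above, replace $x(-\nu)$ and the inputs by their periodic versions, and keep $S$. By (10) and (L), all signals change by at most $C\sigma^RS$ in the norm $|\cdot|_\theta$. The feature and the label thus change by at most $C\sigma^R$, where $C$ depends only on $L,\sigma,d,N,\nu$. For large $R$, this is less than $h/2$, and Assumption 4 remains valid. $\square$

Cost controllability is necessary for (9). Thus, under Assumption 1, MPC with finitely many data stabilizes the plant exponentially if and only if this can be done by any method at all.

### Collecting the data in closed loop

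Assumption 4(b) is hard to check for an unknown plant. It can be avoided, because (12) predicts zero outputs where it has no data. The optimizer therefore never rejects a good plan for lack of data.

For finite $\Lambda$, we modify Algorithm 1 in two ways.

- Each run starts with $s_i(0)=1$ for all $i$.
- If some feature $\xi^{(i)}$ of the selected plan $\mathbf u^\star$ is not covered, the entire plan is applied while (4) is updated. We call this an *experiment*. Afterwards, we go through the cells in $I$ and store each observed record whose feature has distance at least $h$ from all stored features.

The data set is initially empty and is kept from one run to the next.

**Theorem 3.** *Let Assumption 1 hold, and use the parameters of Theorem 2. Consider any sequence of runs of the modified algorithm, from arbitrary initial states, on domains of finite sizes for which (3) holds. The total number of experiments is at most $D$. A run with $E$ experiments satisfies*
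$$\Lambda^{-d/2}\|x(t)\|\le K_1^{1+E}\rho^t\qquad\text{for all }t\ge0,$$
*where $K_1$ depends only on $L,\sigma,B,d$.*

**Proof.** We have $s_i(t)\ge\sigma^t\ge r_i(t)$. As in the proof of Proposition 2, all segments that occur are therefore calibrated. In particular, the stored records satisfy Assumption 4(a). Their features are $h$-separated in $[-1,1]^n$, and each experiment adds at least one. This bounds the number of experiments by $D$.

For any plan and any cell, either (14) holds or the prediction is zero. In both cases,
$$\|\hat{\mathbf y}_i(\mathbf u)\|\le\|\mathbf y_i(\mathbf u)\|+\varepsilon S_i/\sqrt{c_\sigma}.$$
Thus (7) holds at every optimization step. If no experiment is started, (14) holds at all cells for $\mathbf u^\star$, and this gives (8). Proposition 1 then yields $W(t+1)\le\rho^2W(t)$.

If an experiment is started, item 2 of Proposition 1 still gives $\|\mathbf u^\star\|^2\le CW(t)$. By Lemma 1 and (2), $W(t+k)\le CW(t)$ for $k\in[0:N]$. Compared with the decay at rate $\rho^2$, each experiment therefore costs a constant factor. The claim follows from $W(\nu)\le C\Lambda^d$ and from $\|x(t)\|^2\le\Lambda^d$ for $t\le\nu$. $\square$

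The left-hand side is the root mean square of the state per cell. The time needed to make it small is thus bounded independently of the domain size, without any prior data. In contrast to (9), this bound is not proportional to $\|x(0)\|$. It asserts exponential convergence, but not Lyapunov stability.

### Locality cannot be dropped

Suppose that Assumption 1 is required only in the global norm. Then the conclusion of Theorem 3 fails for every deterministic method, although shift symmetry is retained and the state is measured.

**Theorem 4.** *There are absolute constants $L$ and $B$ such that, for each finite $\Lambda\ge2$, there is a class of plants*
$$x^+=g(x)+u/2,\qquad y=x,\qquad x,u\in[-1,1]^\Lambda,$$
*with the following properties.*

1. *Each plant commutes with cyclic shifts, leaves the cube invariant and satisfies (3). It satisfies (L), (R) and (D) with $\sigma=1/2$ and the Euclidean norm in place of both localized norms.*
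2. *Consider a deterministic method that first evaluates the dynamics at $D_0$ points of its choice, and then selects inputs using everything it has observed. If $\Lambda(D_0+T+1)<2^\Lambda$, there are a plant in the class and an initial state such that $\Lambda^{-1/2}\|x(t)\|\ge1/60$ for all $t\in[0:T]$.*

**Proof.** The class consists of all smooth maps $g:\mathbb R^\Lambda\to[-\frac12,\frac12]^\Lambda$ that commute with cyclic shifts and satisfy
$$g(0)=0,\qquad\|g'\|\le L_0,\qquad\|g''\|\le L_0/\sqrt\Lambda.$$
The absolute constant $L_0$ is fixed below. The derivative bounds give (L) and (R). Since $y=x$, (L) implies (D) with a larger constant. The admissible input $u=-2g(x)$ reaches the origin in one step, which gives (3).

For item 2, let $\varrho=\sqrt\Lambda/120$. Answer all $D_0$ queries as if $g=0$. Then choose $x(0)\in[-\frac12,\frac12]^\Lambda$ and, successively,
$$x(t+1)\in u(t)/2+[-\tfrac12,\tfrac12]^\Lambda,$$
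where $u(t)$ is the input selected by the method. We require each chosen state to have distance at least $2\varrho$ from the origin, from all shifts of the queried and the earlier states, and from its own nontrivial shifts.

To see that this is possible, draw the state uniformly from its unit cube. A ball of radius $2\varrho$ in $\mathbb R^k$ has volume at most $(8\pi e\varrho^2/k)^{k/2}$. This is at most $2^{-\Lambda}$ whenever $k\ge\Lambda/3$. Hence each fixed point is too close with probability at most $2^{-\Lambda}$.

A nontrivial shift $\tau$ has cycles of length at least two. So there are at least $\Lambda/3$ coordinates of $x-\tau x$ that involve disjoint pairs of coordinates of $x$. They are independent and have densities bounded by one. Therefore, $\|x-\tau x\|<2\varrho$ also has probability at most $2^{-\Lambda}$. There are at most $\Lambda(D_0+T+1)<2^\Lambda$ bad events in total, so a suitable state exists.

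Fix a smooth $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1,\infty)$. Summing over all cyclic shifts $\tau$, put
$$g(x)=\sum_{t<T}\sum_\tau\psi\big(\|x-\tau x(t)\|^2/\varrho^2\big)\;\tau\big(x(t+1)-u(t)/2\big).$$
At each point, at most one term is nonzero. Each coefficient vector has norm at most $60\varrho$. Thus $g$ belongs to the class for an absolute $L_0$. It vanishes at all queried states and produces the chosen trajectory, which satisfies $\|x(t)\|\ge2\varrho$. $\square$

## 5. Partial differential equations

In both examples, the inputs are constant on sampling intervals of length $\delta$, and $f$ is the solution map over one interval. The normalization of Section 2 is achieved by a change of units, which only affects $L$ and $B$. We obtain detectability from a squeezing property.

**Lemma 3.** *Let (L) hold with $\theta\ge1/2$. Let $P$ be a linear projection on $H$, applied cell by cell, with $\|Pv\|\le L\|\Pi v\|$. If*
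$$|(\mathrm{Id}-P)(f(x,u)-f(x',u'))|_\theta\le\tfrac14|x-x'|_\theta+L|u-u'|_\theta,\tag{15}$$
*then (D) holds with a larger constant that depends only on $L$.*

**Proof.** Put $q(t)=|(\mathrm{Id}-P)(x(t)-x'(t))|_\theta$ and $b(t)=|z(t)-z'(t)|_\theta$. Then $|x(t)-x'(t)|_\theta\le q(t)+Lb(t)$, and (15) gives $q(t+1)\le q(t)/4+2Lb(t)$. Since $1/4\le\theta/2$, iteration bounds $q(t)$ by a multiple of the maximum in (D). To conclude, use (L) in the form
$$|x(t)-x'(t)|_\theta\le L\big(q(t-1)+(L+1)b(t-1)\big).\qquad\square$$

### Reaction–diffusion equations

Divide $\mathbb R^d$, $d\ge1$, into cubes of side $a$, and consider
$$\partial_tv=\Delta v+g(v)+u.\tag{16}$$
The function $g\in C^2(\mathbb R)$ is unknown and satisfies $g(0)=0$. On each cube, the input is a constant $u_j\in[-\bar u,\bar u]$, and the output $y_j$ is the mean of $v$. The space $H$ consists of the essentially bounded functions on a cube, and $X=\{\|v\|_\infty\le\bar v\}$. For some $\gamma\ge0$, we assume
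$$g(\bar v)\le-\bar u,\qquad g(-\bar v)\ge\bar u,\qquad vg(v)\le\gamma v^2\ \text{ on }[-\bar v,\bar v],\qquad\bar u\ge(\gamma+2)\bar v.$$
For example, the Allen–Cahn nonlinearity $g(v)=\gamma v-v^3$ qualifies if $\bar v^2\ge2\gamma+2$ and $\bar u=\bar v^3-\gamma\bar v$.

**Proposition 3.** *There are $\kappa_d>0$, depending only on $d$, and $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $a\le\kappa_d\sqrt\delta$, then (16) satisfies Assumption 1. It also satisfies Assumption 2, with one constant $B$ for all $\Lambda\in\mathbb N\cup\{\infty\}$.*

**Proof.** The comparison principle shows that $X$ is invariant. Let $G=\max_{[-\bar v,\bar v]}|g'|$. Assume $G\delta\le1$ and $\kappa_d\le\log2$, and put $\theta=e^{-a/\sqrt\delta}\ge1/2$.

*A linear estimate.* Let $\alpha\in\{\theta,\sigma\}$. Between two points at distance $\eta$, the weight $\alpha^{|j|}$ changes by a factor of at most $e^{1+\eta/\sqrt\delta}$. For $t\le\delta$, convolution with the heat kernel therefore has norm at most $c_d$ with respect to $|\cdot|_\alpha$. Convolution with its gradient has norm at most $c_dt^{-1/2}$.

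Let $w$ be a bounded solution of $\partial_tw=\Delta w+bw+\varphi$ with $|b|\le G$. Duhamel's formula and Gronwall's lemma give, with a larger $c_d$,
$$\sup_{t\le\delta}|w(t)|_\alpha+\sqrt\delta\,|\nabla w(\delta)|_\alpha\le c_d\Big(|w(0)|_\alpha+\delta\sup_{t\le\delta}|\varphi(t)|_\alpha\Big).\tag{17}$$

*Assumption 1.* Applying (17) to the difference $w$ of two solutions proves (L). Let $P$ take the mean on each cube. Then $|(\mathrm{Id}-P)w(\delta)|_\theta\le\sqrt d\,a|\nabla w(\delta)|_\theta$. So (17) gives (15) if $4\sqrt d\,c_d\kappa_d\le1$, and Lemma 3 gives (D).

For (R), let $v^\lambda$ be the solution with the data $(\lambda v(0),\lambda u)$. The difference $w=v^\lambda-\lambda v$ solves the linear equation with $w(0)=0$ and $\varphi=g(\lambda v)-\lambda g(v)$. Pointwise, $|\varphi|\le C\lambda(1-\lambda)v^2$. Moreover,
$$|v(t)^2|_\theta=|v(t)|_\sigma^2\le C|(v(0),u)|_\sigma^2$$
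by (17) with $\alpha=\sigma$. Applying (17) to $w$ with $\alpha=\theta$ proves (R).

*Assumption 2.* Use the input $u=-(\gamma+2)Pv_0$, where $v_0=v(0)$. It is admissible. On $[0,\delta]$, the solution satisfies
$$\partial_tv=\Delta v+bv-(\gamma+2)Pv_0,\qquad|b|\le G,\quad b\le\gamma.$$
Let $\|\cdot\|_2$ be the $L^2$ norm over one period, or over $\mathbb R^d$ if $\Lambda=\infty$. We claim that $\|v(\delta)\|_2\le(1-\delta)\|v_0\|_2$ for small $\delta$. For fixed $b$, the equation is linear, so we may assume $\|v_0\|_2=1$. Below, $C$ is independent of $\delta$, $a$ and $\Lambda$.

Duhamel's formula gives $\|v(t)-e^{t\Delta}v_0\|_2\le C\delta$ on $[0,\delta]$. If $\|e^{\delta\Delta}v_0\|_2\le1-\sqrt\delta$, the claim follows. Otherwise, the spectral theorem gives, for $t\le\delta$,
$$\max\big\{\|e^{t\Delta}v_0-v_0\|_2^2,\ 2\delta\|\nabla e^{\delta\Delta}v_0\|_2^2\big\}\le1-\|e^{\delta\Delta}v_0\|_2^2\le2\sqrt\delta.$$
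By the Poincaré inequality on cubes and $a^2\le\delta$, both $\|Pv_0-v_0\|_2$ and $\|v(t)-v_0\|_2$ are then at most $C\delta^{1/4}$. Hence
$$\tfrac12\tfrac{d}{dt}\|v\|_2^2\le\gamma\|v\|_2^2-(\gamma+2)\langle Pv_0,v\rangle\le-2+C\delta^{1/4}\le-1,$$
and the claim follows again.

Repeating this input on each interval gives geometric decay in $L^2$. Since $\|y\|^2\le a^{-d}\|v\|_2^2\le\|x\|^2$, this proves (3) uniformly in $\Lambda$. $\square$

The set $X$ is a product, so all three items of Theorem 2 apply. Finitely many records from one periodic box yield a controller that stabilizes (16) exponentially on $\mathbb R^d$, for square-summable states in $X$. If $g'(0)>0$, the unstable subspace of this plant is infinite-dimensional.

### Navier–Stokes equations

Let $H$ be the space of divergence-free, mean-free $L^2$ vector fields on the two-dimensional torus. We treat the whole torus as one cell, so $d=0$. Consider
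$$\partial_tv+\mu Av+\mathcal B(v,v)=F+u,\tag{18}$$
with viscosity $\mu>0$, Stokes operator $A$, convection term $\mathcal B$ and a smooth force $F\in H$. Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A$, and let $P_k$ project onto the first $k$ eigenfunctions.

Let $\bar v$ be any steady state for $u=0$, and put $x=v-\bar v$. The input lies in $P_mH$ and satisfies $\|u\|\le\bar u$. The output is $y=P_px$. With $R_0=\|F\|/(\mu\lambda_1)$, fix any $R\ge R_0+\bar u/(\mu\lambda_1)$ and let
$$X=\{x:\|\bar v+x\|\le R\}.$$
The energy inequality shows that $X$ is invariant and contains the origin.

We use the following standard facts [24, Chapter III]. Solutions are unique. For initial states in $X$, the integral $\int_0^\delta\|\nabla v\|^2dt$ and the supremum of $\|\nabla v\|$ on $[\delta/2,\delta]$ are uniformly bounded. We also use Ladyzhenskaya's inequality $\|v\|_{L^4}^2\le C\|v\|\|\nabla v\|$.

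**Proposition 4.**

1. *For all $m,\bar u,R$ and $\delta$, Assumption 1 holds if $p$ is sufficiently large.*
2. *Let $k_0=\|\nabla\bar v\|_\infty+2$. If $\mu\lambda_{m+1}\ge k_0$ and $\bar u\ge k_0(2R_0+1)$, then Assumption 2 holds for all sufficiently small $\delta$.*

**Proof.** Let $v$ and $v'$ solve (18) with right-hand sides that differ by $\varphi$, and let $\int_0^\delta\|\nabla v'\|^2dt$ be bounded. The difference $w=v-v'$ satisfies
$$\partial_tw+\mu Aw+\mathcal B(v,w)+\mathcal B(w,v')=\varphi.$$
We have $\langle\mathcal B(v,w),w\rangle=0$ and $|\langle\mathcal B(w,v'),w\rangle|\le C\|w\|\|\nabla w\|\|\nabla v'\|$. Gronwall's lemma therefore gives
$$\sup_{t\le\delta}\|w\|^2+\int_0^\delta\|\nabla w\|^2dt\le C\Big(\|w(0)\|^2+\int_0^\delta\|\varphi\|_{H^{-1}}^2dt\Big).\tag{19}$$
The constant is uniform for $\delta\le1$. This proves (L).

For (R), observe that $\bar v+\lambda x$ solves (18) with $u$ replaced by $\lambda u-\lambda(1-\lambda)\mathcal B(x,x)$. By Ladyzhenskaya's inequality and (19) with $v'=\bar v$,
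$$\int_0^\delta\|\mathcal B(x,x)\|_{H^{-1}}^2dt\le C\sup_{t\le\delta}\|x\|^2\int_0^\delta\|\nabla x\|^2dt\le C\|(x(0),u)\|^4.$$
A second application of (19) proves (R).

For (15), let $p\ge m$, so that $\mathrm{Id}-P_p$ annihilates the inputs. The embedding $H^{1/2}\subset L^4$ and duality give, on $[\delta/2,\delta]$,
$$\|A^{-3/4}(\mathcal B(v,w)+\mathcal B(w,v'))\|\le C\|w\|\big(\|v\|_{L^4}+\|v'\|_{L^4}\big)\le C\|w\|.$$
Moreover,
$$\|A^{3/4}e^{-\mu tA}(\mathrm{Id}-P_p)\|\le Ct^{-3/4}e^{-\mu t\lambda_{p+1}/2}.$$
Duhamel's formula on $[\delta/2,\delta]$ and (19) now yield
$$\|(\mathrm{Id}-P_p)w(\delta)\|\le C\lambda_{p+1}^{-1/4}\big(\|w(0)\|+\|u-u'\|\big),$$
with $C$ independent of $p$. For large $p$, Lemma 3 applies with $\theta=1/2$. This proves item 1.

For item 2, first apply $u=0$ until $\|x\|\le2R_0+1$ at a sampling time. By the energy inequality and $\|\bar v\|\le R_0$, this takes a uniformly bounded number of steps. By (L), the cost of these steps and the squared norm of the resulting state are at most $C\|x(0)\|^2$.

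From a state $x_0$ with $\|x_0\|\le2R_0+1$, apply the admissible input $u=-k_0P_mx_0$. By (19), $\|x(t)\|\le C\|x_0\|$ on $[0,\delta]$. Testing (18) with the first $m$ eigenfunctions, which are smooth, gives $\|P_m(x(t)-x_0)\|\le C\delta\|x_0\|$. Since $\mu\|\nabla x\|^2+k_0\|P_mx\|^2\ge k_0\|x\|^2$, we obtain
$$\tfrac12\tfrac d{dt}\|x\|^2\le-\mu\|\nabla x\|^2+(k_0-2)\|x\|^2-k_0\langle P_mx_0,x\rangle\le-2\|x\|^2+C\delta\|x_0\|\|x\|.$$
If $C\delta\le1$, it follows that $\|x(\delta)\|\le\frac12(1+e^{-2\delta})\|x_0\|$. Iteration proves (3). $\square$

By Theorem 2, any steady state of (18), at any viscosity, is thus exponentially stabilized on $X$ by MPC with finitely many sensors, actuators and records, once these are chosen as above. The controller needs bounds on $L$ and $B$ and the sensor readings at the steady state. It does not use the equation.

## 6. Conclusions and outlook

Under Assumptions 1 and 2, finitely many local records make MPC exponentially stabilizing, although no finite-memory predictor need be exact. Their number depends on the sensors and actuators per cell, on the range of the interaction and on the regularity and controllability constants. It does not depend on the state dimension or the domain size. On periodic domains, the required experiments can be carried out in closed loop, and Theorem 4 shows that locality is what keeps their number bounded.

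The results have limits. The bound $D$ is exponential in the feature dimension $n$ and should be read qualitatively. The optimization problem is centralized and nonconvex, and it has to be solved almost globally. We also assume a known equilibrium output and a bounded set that is invariant under all admissible inputs. The latter is natural for dissipative PDEs, but it is not required in [1].

Open directions include distributed optimization, heterogeneous media, state constraints, and pointwise decay on the infinite domain for initial states that are bounded but not square-summable.
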